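# A Globally Convergent Method for Best Rational Approximation of Markov Functions, with Logarithmic Working Precision for Fractional Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for $\mathcal A^\alpha\mathbf u=\mathbf f$ based on best uniform rational approximation (BURA) need the poles and residues of the approximant, which are difficult to compute. We study an explicit iteration on the interpolation nodes for Markov functions on $[a,1]$ and types $(m,k)$ with $m\ge k-1$. It converges to the BURA from any distinct nodes, provided the step is small relative to their separation. Let $n=m+k+1$. For $a>0$ and a prescribed start, the error is within a factor $1+\varepsilon$ of the best one after $O(\varepsilon^{-1}n^2\ln n\,\ln(2/a))$ steps, with a constant independent of the function. For $t^{\beta-\alpha}$ on $[0,1]$, with fixed $0<\alpha<1$, fixed integer $\beta\ge1$ and $m=k+\beta-1$, the minimax error and all poles and residues are obtained with relative accuracy $\varepsilon$. This takes a number of floating point operations polynomial in $k$ and $\ln(1/\varepsilon)$, and a mantissa of $\log_2(1/\varepsilon)+O(\log(k+\log(1/\varepsilon)))$ bits.

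## 1. Introduction

### 1.1. Motivation

Let $\mathcal A$ be a symmetric positive definite matrix with spectrum in $(0,1]$, and let $0<\alpha<1$. Harizanov, Lazarov, Marinov, Margenov and Vutov [13] solve $\mathcal A^\alpha\mathbf u=\mathbf f$ using the BURA $r$ of $t^{\beta-\alpha}$ on $[0,1]$, where $\beta\ge1$ is an integer. For $\beta=1$ their approximate solution is

$$
\mathbf u_r=\sum_{j=0}^kc_j(\mathcal A-d_j\mathcal I)^{-1}\mathbf f,\qquad\text{where}\quad \frac{r(t)}t=\sum_{j=0}^k\frac{c_j}{t-d_j},\quad d_0=0. \tag{1}
$$

The accuracy is governed by Stahl's theorem [20]. For noninteger $\gamma>0$, the error $E_{k,k}$ of the type $(k,k)$ BURA of $t^\gamma$ on $[0,1]$ satisfies

$$
\lim_{k\to\infty}e^{2\pi\sqrt{\gamma k}}E_{k,k}=4^{1+\gamma}|\sin\pi\gamma|. \tag{2}
$$

Before (1) can be used, the numbers $c_j$ and $d_j$ must be found. The stability of this computation for $k>9$ is left as an unresolved issue in [13]. Varga and Carpenter [22] used at least 200 digits to reach $k=30$. Later algorithms perform much better in practice, but two mathematical questions remain.

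1. Is there an iteration that needs no good initial guess and whose number of steps is bounded in terms of the degree?
2. How many digits does the computation require?

### 1.2. The approximation problem

Fix integers $k\ge1$ and $\beta\ge0$, and put

$$
m=k+\beta-1,\qquad n=m+k+1=2k+\beta .
$$

Let $\mathcal R(m,k)$ be the set of real rational functions with numerator degree at most $m$ and denominator degree at most $k$. We approximate on $[a,1]$, where $0\le a<1$.

**Assumption 1.1.** Up to its sign and an added polynomial of degree less than $\beta$,

$$
f(t)=\int_{[0,\infty)}\Big(\frac{1-t}{1+s}\Big)^\beta\frac{d\mu(s)}{s+t}.
$$

Here $\mu$ is a positive measure with at least $k+1$ points in its support, and $\int(1+s)^{-\beta}(s+a)^{-1}d\mu(s)<\infty$.

We call such an $f$ a *Markov function*, and take the plus sign in the proofs. Its BURA in $\mathcal R(m,k)$ exists and is unique [4]. We denote the BURA by $r^*$ and its error by $E$.

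Examples are $t^{-\alpha}$ and $\ln t$ for $a>0$, and the reaction–diffusion function $t^\alpha/(1+qt^\alpha)$ with $q\ge0$. The example from [13] is

$$
f(t)=t^\gamma,\qquad\gamma=\beta-\alpha,\qquad\beta\ge1,\qquad d\mu=\frac{\sin\pi\alpha}{\pi}\,s^\gamma\,ds . \tag{3}
$$

To obtain it, multiply $t^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty s^{-\alpha}(s+t)^{-1}ds$ by $(-t)^\beta$.

### 1.3. Existing methods

**A1. Exchange algorithms.** The Remez algorithm is used in [13, 22]. According to [12], the implementation used for BURA reaches degrees of about 10–15 in quadruple precision. The barycentric version of Filip, Nakatsukasa, Trefethen and Beckermann [9] is far more robust. The classical convergence theory [4] assumes exact arithmetic and does not bound the number of steps in terms of the degree.

**A2. Optimization methods.** Differential correction converges globally on discrete sets and solves a linear program at each step [1]. Testing a proposed error level is a convex feasibility problem, so general convex optimization also applies when long numbers are allowed. The AAA–Lawson method [19] is an effective practical alternative.

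**A3. Adjustment of interpolation nodes.** This approach goes back to Maehly [18]. Franke [10] moved each node towards the larger adjacent extremum and analysed the process near the solution. Hofreither's BRASIL algorithm [16] rescales the intervals between the nodes and computes BURA of high degree. We know of no global convergence proof for these methods.

For Markov functions, Beckermann, Bisch and Luce [2] give interpolation error bounds, quasi-optimal nodes, and a study of the stability of several representations. Haut and Beylkin [14] achieve high relative accuracy in a related con-eigenvalue problem, which yields near-best approximations on the unit circle.

Methods that use only sampled values of $f$ share a limitation. With relative errors of size $u$ in the samples, they cannot distinguish $t^\gamma$ from $t^\gamma(1+u\phi)$, where $|\phi|\le1$ and $\phi$ alternates between $\pm1$ at $n+1$ points of $[1/2,1]$. The best error for the second function is at least $2^{-\gamma}u-E$. The samples therefore determine $E$ only if $u=O(E)$. By (2), this means at least a constant times $\sqrt k$ bits.

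### 1.4. Approach and contributions

Our method belongs to A3. Let $M_{j-1}$ and $M_j$ be the maximal errors on the two sides of the $j$th node, and let $y_j$ be that node in Zolotarev's elliptic coordinate. The iteration is

$$
y_j\leftarrow y_j+\tau\ln(M_j/M_{j-1}).
$$

Section 2 proves global convergence under Assumption 1.1, for a step $\tau$ that depends only on $n$ and on the initial separation of the nodes. For $a>0$ and a prescribed start, the bound on the number of steps is independent of $f$ and logarithmic in $1/a$ (Theorem 2.4).

Section 3 treats the powers (3). Their nodes are well conditioned, and the iteration gains one digit every $O(n^3\ln^2n)$ steps, also on $[0,1]$ (Theorem 3.2).

Section 4 proves the floating point result stated in the abstract, and a near-best version for discrete measures (Theorem 4.2). The limitation of Section 1.3 is avoided because the error is computed from $\mu$. The difference $f-r$ is never formed.

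Several ingredients are known.

- The error formula of Lemma 2.1 is classical [11, 4, 2].
- Differences of consecutive local maxima were used in the proof of the Bernstein–Erdős conjectures [6]. Diagonal dominance of their Jacobian is a tool of Farkas, Nagy and Révész [8] for sums of translates. In our problem the poles also move with the nodes.
- The link between order preservation and $\ell^1$ contraction is due to Crandall and Tartar [5].
- Section 4 uses a basis exchange as in Knuth [17], in the spirit of accurate algorithms for structured matrices [7].

Throughout, $C$ and $c$ are positive absolute constants unless a subscript shows a dependence.

## 2. Solution strategy

### 2.1. The error as a function of the nodes

For nodes $a<x_1<\dots<x_n<1$ put

$$
\omega(t)=\prod_{j=1}^n(x_j-t),\qquad d\nu(s)=\frac{d\mu(s)}{\omega(-s)},\qquad d\nu_t(s)=\frac{d\nu(s)}{s+t}.
$$

The moments of $\nu$ up to order $2k-1$ are finite. Let $s_i>0$ and $\lambda_i>0$ be the nodes and weights of its $k$-point Gauss rule, and define

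$$
Q(t)=\prod_{i=1}^k(t+s_i),\qquad S(t)=\int Q(-s)^2\,d\nu_t(s).
$$

The function $S$ is positive and decreasing, and $tS(t)$ is nondecreasing. We write

$$
\Lambda_q(\varrho,z)=\min\Big\{\int p^2\,d\varrho:\ \deg p<q,\ p(z)=1\Big\}
$$

for the Christoffel function of a measure $\varrho$. In particular, $\lambda_i=\Lambda_k(\nu,s_i)$.

**Lemma 2.1.** *There is $r\in\mathcal R(m,k)$ with poles $-s_i$ and residues $\lambda_i\omega(-s_i)$ such that*

$$
e(t):=f(t)-r(t)=\frac{\omega(t)S(t)}{Q(t)^2}=\omega(t)\,\Lambda_{k+1}(\nu_t,-t). \tag{4}
$$

*Proof.* Apply the Gauss rule to $\big(1-Q(-s)^2/Q(t)^2\big)/(s+t)$, a polynomial in $s$ of degree $2k-1$. This gives

$$
\int d\nu_t=\sum_i\frac{\lambda_i}{t+s_i}+\frac{S(t)}{Q(t)^2}.
$$

The function $f(t)-\omega(t)\int d\nu_t$ is a polynomial, because the singularities of the two integrands at $t=-s$ cancel. Hence $r=f-\omega S/Q^2$ is rational, with the stated poles and residues. It is $o(t^\beta)$ as $t\to+\infty$, so it lies in $\mathcal R(m,k)$.

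Every competitor for $\Lambda_{k+1}(\nu_t,-t)$ has the form $Q(-s)/Q(t)+(s+t)p(s)$ with $\deg p<k$. The two summands are orthogonal with respect to $\nu_t$. This proves the last equality in (4). ∎

**Lemma 2.2.** *For $t\in[a,1]$ different from the nodes,*

$$
K_j(t):=x_j\frac{\partial}{\partial x_j}\ln|e(t)|=\frac{x_j}{x_j-t}-\Big\langle\frac{x_j}{s+x_j}\Big\rangle_t=\frac{x_jS(x_j)}{(x_j-t)S(t)}, \tag{5}
$$

*where $\langle\cdot\rangle_t$ is the mean with respect to the probability measure $Q(-s)^2d\nu_t(s)/S(t)$. The function $K_j$ is positive for $t<x_j$, negative for $t>x_j$, and increasing on each side of $x_j$.*

*Proof.* The minimizer in (4) depends smoothly on the nodes. By stationarity, only the measure has to be differentiated, which gives the first formula. The second follows from

$$
\frac1{(s+t)(s+x_j)}=\frac1{x_j-t}\Big(\frac1{s+t}-\frac1{s+x_j}\Big),
$$

and it gives the signs.

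For $h(s)=x_j/(s+x_j)$, the derivative $\frac d{dt}\langle h\rangle_t$ is minus the covariance of $h$ and $1/(s+t)$. Both functions decrease in $s$, so the covariance is nonnegative. Therefore $K_j'(t)\ge x_j/(x_j-t)^2>0$. ∎

Put $x_0=a$ and $x_{n+1}=1$. For $0\le i\le n$ and $1\le j\le n$ define

$$
M_i=\max_{[x_i,x_{i+1}]}|e|,\qquad \ell_i=\ln M_i,\qquad F_j=\ell_j-\ell_{j-1}.
$$

Let $\eta_i$ be the leftmost point of $[x_i,x_{i+1}]$ at which $M_i$ is attained.

By (4), $e$ alternates in sign on these $m+k+2$ intervals. The theorem of de la Vallée Poussin gives $\min M_i\le E\le\max M_i$. Thus $E>0$ and

$$
0\le\ln\frac{\|e\|_{C[a,1]}}{E}\le\|F\|_1 . \tag{6}
$$

In particular, $F=0$ implies $r=r^*$.

**Lemma 2.3.** *Define the $n\times n$ matrix $B$ by $B_{ij}=K_j(\eta_{i-1})-K_j(\eta_i)$. Along a smooth path of node sets the $\ell_i$ are locally Lipschitz, and almost everywhere*

$$
d\ell_i=\sum_jK_j(\eta_i)\,d\ln x_j,\qquad dF=-B\,d\ln x .
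$$

*Moreover, $B_{ij}\le0$ for $i\ne j$, and*

$$
\sum_iB_{ij}=K_j(\eta_0)-K_j(\eta_n)\ge\frac a{x_j-a}+\frac{x_j}{1-x_j}. \tag{7}
$$

*Proof.* Locally the maximizers stay away from the nodes, so $\ell_i$ is a maximum of uniformly smooth functions of the nodes. With $\eta_i$ frozen, $\ln|e(\eta_i)|$ touches $\ell_i$ from below. The two derivatives therefore agree wherever $\ell_i$ is differentiable along the path. The point $\eta_i$ is lower semicontinuous in the nodes, so $B$ is measurable.

For $i\ne j$, the points $\eta_{i-1}<\eta_i$ lie on the same side of $x_j$, so $B_{ij}\le0$ by Lemma 2.2. The column sum telescopes and is at least $K_j(a)-K_j(1)$. Now use (5) with $x_jS(x_j)\ge aS(a)$ and $S(x_j)\ge S(1)$. ∎

### 2.2. The algorithm

Let $X(y)=\operatorname{dn}^2y$, where the Jacobi function has modulus $\sqrt{1-a}$ and quarter period $\mathsf K\ge\pi/2$. For $a=0$ this means $X(y)=\cosh^{-2}y$ and $\mathsf K=\infty$. The function $X$ is even, has period $2\mathsf K$, and increases from $a$ to $1$ on $(-\mathsf K,0)$. On that interval

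$$
D:=\frac{X'}X=2\sqrt{\frac{(1-X)(X-a)}X}\le2 . \tag{8}
$$

Write $x_j=X(y_j)$ with $-\mathsf K<y_1<\dots<y_n<0$. Reflect at the end points by setting

$$
y_0=-2\mathsf K-y_1,\qquad y_{n+1}=-y_n,\qquad\ell_{-1}=\ell_1,\qquad\ell_{n+1}=\ell_{n-1}.
$$

The *gaps* are $g_j=y_{j+1}-y_j$ for $0\le j\le n$, with $g_0=\infty$ if $a=0$. For $0<g\le1/n$ let

$$
\mathcal P_g=\{y\in\mathbb R^n:\ g_j\ge g\ \text{ for }0\le j\le n\}.
$$

This set is closed and convex. Its componentwise greatest element is $\hat y$, given by $\hat y_j=-(n-j+\frac12)g$. Every node set lies in $\mathcal P_g$ for some $g>0$.

**Algorithm 2.1.**

**Input:** $g$, $\tau$, a start $y^0\in\mathcal P_g$, and a tolerance $\varepsilon$.

**For** $N=0,1,2,\dots$ **do**

1. Compute $M_0,\dots,M_n$ from (4) for the nodes $X(y^N_j)$.
2. Stop if $\|F(y^N)\|_1\le\ln(1+\varepsilon)$. By (6), the error is then at most $(1+\varepsilon)E$.
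3. Set $y^{N+1}=T(y^N):=y^N+\tau F(y^N)$.

With $c_0$ from the next theorem, the *standard parameters* are

$$
g=\frac{c_0}n,\qquad\tau=\frac{c_0\,g}{2\ln n},\qquad y^0=\hat y .
$$

They depend only on $n$.

**Theorem 2.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let Assumption 1.1 hold, let $0<g\le c_0/n$, and let $0<\tau\le c_0g/\ln n$.*

*(a) The map $T$ sends $\mathcal P_g$ into itself, preserves the componentwise order, and satisfies*

$$
\|T(y)-T(y')\|_1\le(1-4\tau\sqrt a)\,\|y-y'\|_1 .
$$

*(b) The BURA is the interpolant at a unique node set $x^*=X(y^*)$, and $y^*\in\mathcal P_g$. The iterates converge geometrically to $y^*$ from every $y^0\in\mathcal P_g$.*

*(c) Put $L=1+\ln(1/x_1^*)$, so that $L\le1+\ln(1/a)$ when $a>0$. With the standard parameters, $y^N$ decreases to $y^*$, and for $N\ge1$*

$$
\|F(y^N)\|_1\le C\,L\,n^2\ln n\cdot\min\Big\{\frac1N,\ \exp\Big(-\frac{cN\sqrt a}{n\ln n}\Big)\Big\}.
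$$

Lemma 2.3 supplies the sign pattern needed for (a). However, the entries of $B$ blow up when two nodes approach each other. We show next that the iteration keeps the nodes apart.

### 2.3. Separation of the nodes

Let $\mathcal Z$ be the set of real zeros of $e\circ X$. It consists of the points $\pm y_j$ and, if $a>0$, their translates by multiples of $2\mathsf K$.

**Lemma 2.5.** *Let $z_0\in\mathbb R$ and $\Delta=\{y\in\mathbb C:|y-z_0|<3/2\}$. For $\xi\in[a,1]$, the function $X-\xi$ has at most two zeros in $\Delta$, counted with multiplicity, and they are real. On $[z_0-1,z_0+1]$ we have*

$$
\ln|X(y)-\xi|=\sum_{z\in\Delta,\ X(z)=\xi}\ln|y-z|+U_\xi(y),\qquad|U_\xi'|+|U_\xi''|\le C, \tag{9}
$$

$$
\ln|e(X(y))|=\sum_{z\in\mathcal Z\cap\Delta}\ln|y-z|+U(y),\qquad|U'|+|U''|\le Cn. \tag{10}
$$

*Proof.* We use the standard mapping properties of $\operatorname{dn}^2$, both of whose quarter periods are at least $\pi/2$. In the strip $|\operatorname{Im}y|<\pi/2$, the function $X$ is analytic and omits $(-\infty,0]$. It is real there only on the real axis and on the lines $\operatorname{Re}y\in\mathsf K\mathbb Z$ (only $\operatorname{Re}y=0$ if $a=0$). It takes values in $[a,1]$ only on the real axis. Since $3<2\mathsf K$, the statement about zeros follows.

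These lines cut $\Delta$ into at most six pieces. On each piece, the arguments of $X-\xi$ and of each $y-z$ vary by at most $\pi$. Thus the logarithm of the zero-free function $(X-\xi)/\prod(y-z)$ has an imaginary part with oscillation at most $C$ in $\Delta$. Interior estimates for harmonic functions give (9).

The functions $S(X)$ and $X+s_i$ are zero-free in the strip, with arguments in $(-\pi,\pi)$. The same estimates apply to their logarithms. Summing over the factors in (4) gives (10). ∎

**Lemma 2.6.** *Let $y\in\mathcal P_g$, and put $H=C_0g^{-1}\ln n$ with a sufficiently large absolute constant $C_0$.*

*(a) Every real $\zeta$ with $X(\zeta)=\eta_i$ is at distance at least $1/H$ from $\mathcal Z$. Also, $|K_j(\eta_i)|D(y_j)\le H$ for all $i$ and $j$.*

*(b) If $g\le c_0/n$ with $c_0$ sufficiently small, and $g_j=g$, then $\ell_{j-1}-2\ell_j+\ell_{j+1}\ge0$.*

*Proof.* (a) The point $\zeta$ is a local maximum of $|e\circ X|$ on $\mathbb R$, even when $\eta_i$ is an end point of $[a,1]$. Let $d$ be its distance from $\mathcal Z$. We may assume that $d<1$ and, by symmetry, that the nearest zero lies to the left.

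The zeros to the right are at distances at least $g/2,\,3g/2,\dots$. Differentiating (10) at $z_0=\zeta$ gives

$$
\frac1d\le\sum_{l=1}^{2n}\frac1{(l-\frac12)g}+Cn\le\frac{C\ln n}g .
$$

By (5) and (8),

$$
|K_j(\eta_i)|D(y_j)\le\frac{X'(y_j)}{|X(y_j)-\eta_i|}+2 .
$$

By (9) with $z_0=y_j$ and the distance bound just proved, this is at most $Cg^{-1}\ln n$. The case $\eta_i=0$ is included, since the sum in (9) is then empty.

(b) Let $\zeta=y_j+\theta g$, with $0<\theta<1$, maximize $|e\circ X|$ on $(y_j,y_{j+1})$. The two adjacent gaps have length at least $g$, so they contain $\zeta-g$ and $\zeta+g$. By (10) with $z_0=\zeta$,

$$
\exp(\ell_{j-1}-2\ell_j+\ell_{j+1})\ge\exp(-Cng^2)\prod_{z\in\mathcal Z\cap\Delta}\Big|1-\frac{g^2}{(\zeta-z)^2}\Big| .
$$

Suppose $p$ of these zeros lie to the left of $\zeta$ and $q$ to the right. Then $p,q\ge1$ and $p+q\le2n$.

On the left, the nearest zero is at distance exactly $\theta g$. The following ones are at distances at least $(\theta+l)g$ for $l\ge1$, and their factors increase with the distance. The left product is therefore at least

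$$
\prod_{l=0}^{p-1}\frac{|\theta+l-1|\,(\theta+l+1)}{(\theta+l)^2}=\frac{1-\theta}\theta\cdot\frac{\theta+p}{\theta+p-1}\ge\frac{1-\theta}\theta\Big(1+\frac1p\Big).
$$

In the same way, the right product is at least $\frac\theta{1-\theta}(1+\frac1q)$. The whole product is at least $1+2/n$. This exceeds $\exp(Cng^2)$ when $g\le c_0/n$ and $c_0$ is small. ∎

### 2.4. Proof of Theorem 2.4

Decrease $c_0$ if necessary, so that $\tau H\le1/4$.

**(a)** One step replaces each finite gap $g_j$ by

$$
g_j+\tau(\ell_{j-1}-2\ell_j+\ell_{j+1}).
$$

By the reflection conventions, this also holds for $j=0$ and $j=n$.

Given $y\in\mathcal P_g$, we can shrink $g_j$ to $g$ by moving one node a distance at most $g_j-g$. No other gap shrinks, so the motion stays in $\mathcal P_g$. By Lemmas 2.3 and 2.6(a), each $\ell_i$ changes by at most $H(g_j-g)$. Applying Lemma 2.6(b) at the new point, we find that at $y$

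$$
\ell_{j-1}-2\ell_j+\ell_{j+1}\ge-4H(g_j-g).
$$

The updated gap is thus at least $g$, and $T(y)\in\mathcal P_g$.

Integrating Lemma 2.3 along the segment from $y'$ to $y$ gives

$$
T(y)-T(y')=(\mathrm I-\tau J)(y-y'),
$$

where $J$ is the average of $B\operatorname{diag}(D(y_j))$ over the segment. The off-diagonal entries of $J$ are nonpositive and its diagonal entries are at most $2H$. Hence $\mathrm I-\tau J$ has nonnegative entries, and $T$ preserves order.

By (7) and (8), the $j$th column sum of $B\operatorname{diag}(D(y_j))$ is at least

$$
\Big(\frac a{x_j-a}+\frac{x_j}{1-x_j}\Big)\cdot2\sqrt{\frac{(1-x_j)(x_j-a)}{x_j}}\ \ge\ 4\sqrt a, \tag{11}
$$

by the inequality of arithmetic and geometric means. Thus $\|\mathrm I-\tau J\|_1\le1-4\tau\sqrt a$.

**(b)** Since $\hat y$ is the greatest element of $\mathcal P_g$, we have $T(\hat y)\le\hat y$. Its orbit is therefore decreasing. For $a>0$ it is bounded below because $\mathcal P_g$ is bounded.

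Let $a=0$. Along this orbit $F\le0$, so $M_0=\max M_i\ge E$. Taking the constant polynomial as a competitor in (4) gives

$$
E\le M_0\le\int\frac{d\mu(s)}{s\,(1+s/x_1)\,(1+s)^\beta}. \tag{12}
$$

The integral tends to zero with $x_1$, by dominated convergence. So the orbit is bounded below in this case too.

Its limit $y^*\in\mathcal P_g$ satisfies $F(y^*)=0$, and the corresponding interpolant is $r^*$. By (4), its nodes are all the zeros of $f-r^*$ in $(a,1)$, so they are unique.

For $a>0$, geometric convergence follows from (a). For $a=0$, the set of $y\in\mathcal P_g$ with $\|y-y^*\|_1\le\|y^0-y^*\|_1$ is compact, convex and invariant. The left side of (11) is now at least $2x_j$, which is bounded away from zero on this set. Hence $T$ is a strict contraction there.

**(c)** By (8) and $a<x_1^*$,

$$
|y_1^*|\le\int_{x_1^*}^1\frac{dt}{2\sqrt{t(1-t)(t-x_1^*)}}\le CL .
$$

Because the orbit decreases,

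$$
\tau\sum_{N\ge0}\|F(y^N)\|_1=\|\hat y-y^*\|_1\le CnL .
$$

Part (a), applied to consecutive iterates, gives $\|F(y^{N+1})\|_1\le(1-4\tau\sqrt a)\|F(y^N)\|_1$. Both bounds follow, since $1/\tau\le Cn\ln n$. ∎

**Remark 2.7.** For $a>0$, the proof also applies to the relative error of $t^\gamma$ or of a Stieltjes function $\int(s+t)^{-1}d\mu(s)$. The weight $1/f$ does not change $K_j$. It adds to $U$ in (10) a term whose first two derivatives are $O(n)$.

## 3. Best approximation of $t^{\beta-\alpha}$

The contraction factor in Theorem 2.4(a) tends to one as $a\to0$, which is the case of interest in [13]. In this section $f$ is given by (3), and we use its homogeneity to remove the dependence on $a$.

By (4), scaling $t$ and all nodes by $\theta>0$ multiplies $e$ by $\theta^\gamma$. Euler's identity gives

$$
\frac{te'(t)}{e(t)}=\gamma-\sum_jK_j(t)\quad(t>0),\qquad\sum_jK_j(0)=\gamma. \tag{13}
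$$

We write $\mathbf 1_I$ for the indicator vector of $I\subset\{1,\dots,n\}$.

**Lemma 3.1.** *For every node set, the row sums of $B$ are nonnegative. For every nonempty $I$,*

$$
\mathbf 1_I^TB\,\mathbf 1_I\ge\frac\gamma{1+\gamma}.
$$

*Proof.* Put $R_i=\sum_jK_j(\eta_i)$. By (13), $R_0\ge\gamma$ and $R_1=\dots=R_{n-1}=\gamma$. By Lemma 2.2, $R_n<0$. The $i$th row sum of $B$ is $R_{i-1}-R_i$. It is nonnegative, and it exceeds $\gamma$ for $i=n$.

Let $\Phi=\mathbf 1_I^TB\mathbf 1_I$ and $p=\max I$. If $p=n$, the last row already gives $\Phi\ge\gamma$. Assume $p<n$. Summing first by rows and then by columns, and using (7), we obtain

$$
\Phi\ge\sum_{i\in I}\sum_{l>p}|B_{il}|,\qquad\Phi\ge K_p(\eta_0)+\sum_{i<p,\ i\notin I}|B_{ip}|. \tag{14}
$$

Let $l>p$. By (5), for $t<x_p$ we have $K_l(t)=h_l(t)K_p(t)$, where

$$
h_l(t)=\frac{x_lS(x_l)}{x_pS(x_p)}\cdot\frac{x_p-t}{x_l-t}.
$$

This function is positive and decreasing, and

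$$
h_l(t)\le\frac{S(x_l)}{S(x_p)}\le\frac{S(x_l)}{S(\eta_p)}\le K_l(\eta_p).
$$

It follows that

$$
K_l(\eta_0)\le K_l(\eta_p)K_p(\eta_0),\qquad|B_{il}|\le K_l(\eta_p)\,|B_{ip}|\quad(i<p). \tag{15}
$$

Put $\Sigma=\sum_{l>p}K_l(\eta_p)$. The remaining terms of $R_p$ are negative, so $\Sigma\ge\gamma$. Sum the telescoping identity

$$
K_l(\eta_p)=K_l(\eta_0)+\sum_{i\le p}|B_{il}|
$$

over $l>p$. By (14), the terms with $i\in I$ contribute at most $\Phi$. By (15) and (14), all other terms contribute at most $\Sigma\Phi$. Therefore $\Phi\ge\Sigma/(1+\Sigma)\ge\gamma/(1+\gamma)$. ∎

**Theorem 3.2.** *Let $f$ be given by (3), and let $0\le a<1$. Every node set satisfies*

$$
\max_j\Big|\ln\frac{x_j}{x_j^*}\Big|\le\Big(1+\frac1\gamma\Big)\,n\,\|F\|_1 . \tag{16}
$$

*With the standard parameters,*

$$
\|y^N-y^*\|_1\le CnL\,\exp\Big(-\frac{c\,\gamma}{1+\gamma}\cdot\frac N{n^3\ln^2n}\Big). \tag{17}
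$$

*If $a=0$, then $L\le C_{\alpha,\beta}\sqrt k$.*

*Proof.* Put $v_j=\ln(x_j/x_j^*)$. By Lemma 2.3, $F=-\bar Bv$, where $\bar B$ is the average of $B$ over the segment from $\ln x^*$ to $\ln x$. Averaging preserves the signs of the off-diagonal entries, the signs of the row and column sums, and the inequality of Lemma 3.1.

Write $|v|=\sum_q\theta_q\mathbf 1_{I_q}$ with at most $n$ nested nonempty sets, where $\theta_q\ge0$ and $\sum\theta_q=\|v\|_\infty$. Since the sets are nested and the row and column sums are nonnegative, $\mathbf 1_{I_q}^T\bar B\mathbf 1_{I_{q'}}\ge0$ for all $q,q'$. Hence

$$
\|v\|_\infty\|F\|_1\ge v^T\bar Bv\ge|v|^T\bar B|v|\ge\frac\gamma{1+\gamma}\sum_q\theta_q^2\ge\frac\gamma{1+\gamma}\cdot\frac{\|v\|_\infty^2}n .
$$

This proves (16).

For $a\ge1/2$, (17) follows from Theorem 2.4(a). Let $a\le1/2$. From (8),

$$
D'=2(a/X-X),\qquad D''=-2(a/X+X)D\in[-8,0].
$$

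Thus $D$ is concave, and it vanishes at each finite end point with slope at least $1$ in modulus. If $d(y)$ is the distance to the nearest end point of $(-\mathsf K,0)$, it follows that

$$
D(y)\ge\tfrac12\min\{d(y),\tfrac18\}. \tag{18}
$$

On $\mathcal P_g$ we have $d(y_j)\ge g\min\{j-\frac12,\,n-j+\frac12\}$. Summing over $j$ and using (16) gives

$$
\|y-y^*\|_1\le Cn\ln n\,\|v\|_\infty\le C\Big(1+\frac1\gamma\Big)n^2\ln n\,\|F(y)\|_1 .
$$

Since the orbit decreases to $y^*$,

$$
\|y^{N+1}-y^*\|_1=\|y^N-y^*\|_1-\tau\|F(y^N)\|_1 .
$$

The last two relations give (17).

Finally, let $a=0$ and $\theta=\min\{1,\gamma/2\}$. Use $(1+s/x_1)^{-1}\le(x_1/s)^\theta$ in (12) at the optimal nodes. This gives $E\le C_{\alpha,\beta}(x_1^*)^\theta$. As $E\ge E_{m,m}$, the bound for $L$ follows from (2). ∎

## 4. Numerical accuracy

We use binary floating point arithmetic with unit roundoff $u$. Arithmetic operations, elementary functions and $X$ are evaluated with relative error at most $u$, and each counts as one operation. We assume there is no overflow or underflow. The exponents needed below are of polynomial size, so a logarithmic number of bits suffices to store them.

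The reason a short mantissa is enough can be seen in (4). If $\mu$ is multiplied by a function with values in $[1-u,1+u]$, then at fixed nodes every value $e(t)$ changes by a factor in the same interval, however small that value is.

### 4.1. Christoffel functions and Gauss nodes

**Lemma 4.1.** *Let $\varrho=\sum_{l=1}^{\mathsf M}w_l\delta_{z_l}$ and $q\le\mathsf M$. Suppose that the numbers $w_l$, $z_l$ and $|z_l-z_{l'}|$, for $l\ne l'$, lie in $[e^{-R},e^R]$ and are known with relative error $\delta\ge u$. There is an absolute polynomial $P=P(\mathsf M,R,\ln(1/u))$ such that, if $P\delta<1$, each of the following can be computed in $P$ operations with relative error at most $P\delta$:*

*(a) $\Lambda_q(\varrho,z)$, for any real $z$ whose differences $z-z_l$ are known with relative error $\delta$;*

*(b) all nodes of the $q$-point Gauss rule of $\varrho$.*

*Proof.* For an index set $I$ of size $q$, define

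$$
p_i(s)=\frac1{\sqrt{w_i}}\prod_{j\in I\setminus\{i\}}\frac{s-z_j}{z_i-z_j}\quad(i\in I),\qquad V_{li}=\sqrt{w_l}\,p_i(z_l).
$$

Each entry of $V$ is a product of accurately known factors, so it is computed with relative error $O(q\delta)$.

As long as some computed entry has $|V_{li}|>2$, replace $i$ by $l$ in $I$. This multiplies

$$
\prod_{i\in I}\sqrt{w_i}\prod_{i,j\in I,\ i<j}|z_i-z_j|
$$

by the exact value $|V_{li}|$, which is at least $3/2$. The logarithm of this product ranges over an interval of length $O(q^2R)$. So the process stops after $O(q^2R)$ exchanges.

At that point $|V_{li}|\le3$, and the rows of $V$ indexed by $I$ form an identity matrix. The Gram matrix $G=V^TV$ of the basis $\{p_i\}$ therefore satisfies

$$
\mathrm I\le G\le9\mathsf Mq\,\mathrm I .
$$

(a) We have $\Lambda_q(\varrho,z)=1/(b^TG^{-1}b)$, where $b_i=p_i(z)$ is computed with relative error $O(q\delta)$. The condition number of $G$ is polynomially bounded. The claim follows from the normwise backward stability of Cholesky factorization [15].

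(b) The Gauss nodes $s_i$ are the eigenvalues of the pair of forms $\int sp^2d\varrho$ and $\int p^2d\varrho$ on polynomials of degree less than $q$. For a trial value $z\in[e^{-R},e^R]$, construct $V$ for the measure $(s+z)\,d\varrho(s)$, and put

$$
\Theta=\operatorname{diag}\Big(\frac{z_l-z}{z_l+z}\Big).
$$

The eigenvalues of the pair $(V^T\Theta V,\,V^TV)$ are

$$
\frac{s_i-z}{s_i+z}=\tanh\Big(\frac12\ln\frac{s_i}z\Big).
$$

Cholesky factorization and a backward stable symmetric eigenvalue method give them with absolute error at most a polynomial times $\delta$. The sign of $\ln(s_i/z)$ is thus found correctly unless its modulus is below a bound of the same form. Bisection on $\ln z$ completes the proof. ∎

### 4.2. Accuracy of the complete computation

**Theorem 4.2.** *Let $0<\varepsilon\le1/3$.*

*(i) Let $f=t^{\beta-\alpha}$ as in (3), let $a=0$, and put $W=k+\ln(1/\varepsilon)$. With unit roundoff $u=\varepsilon/(C_{\alpha,\beta}W^C)$ and at most $C_{\alpha,\beta}W^C$ operations, one can compute $E$ and every interpolation node, pole and residue of $r^*$ with relative error at most $\varepsilon$.*

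*(ii) Let $0<a\le1/2$, and let $\mu$ consist of $\mathsf M>k$ atoms. Suppose that their masses, locations and mutual distances lie in $[e^{-R},e^R]$ and are supplied with relative error $u$. Put $W=\mathsf M+n+R+\ln(1/a)+1/\varepsilon$. With $u=W^{-C}$ and at most $W^C$ operations, one can compute $E$ with relative error at most $\varepsilon$, together with nodes whose exact interpolant has error at most $(1+\varepsilon)E$.*

*Proof.* Write $\operatorname{poly}$ for any quantity bounded by a fixed polynomial in $W+\ln(1/u)$. In case (i) its coefficients may depend on $\alpha$ and $\beta$. We use the standard parameters and show that all rounding effects are at most $\operatorname{poly}\cdot u$.

*Step 1: discretization in case (i).* Suppose all nodes lie in $[e^{-Y},1]$, where $Y=C_{\alpha,\beta}\sqrt k\ge L+1$. We need the quadratic forms

$$
\int p^2d\nu_t\quad(\deg p\le k,\ 0\le t\le1),\qquad\int p^2d\nu,\quad\int sp^2d\nu\quad(\deg p<k). \tag{19}
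$$

Normalize $p$ so that the moduli of its coefficients sum to one. Integration over $[1,2]$ alone shows that each form is at least $c_{\alpha,\beta}C^{-n}$.

Substitute $s=e^\xi$, as in the sinc quadrature of [3]. Each form becomes a combination, with bounded coefficient sum, of integrals over $\mathbb R$ of

$$
\frac{s^{\gamma+q}\,\chi(s)}{\prod_j(s+x_j)},\qquad0\le q\le2k,\qquad\chi(s)=1\ \text{ or }\ \frac s{s+t}.
$$

In the strip $|\operatorname{Im}\xi|\le\pi/2$ we have $|s+x_j|\ge\max\{|s|,x_j\}$ and $|\chi|\le1$. The integrand is therefore bounded there by $e^{nY}e^{-\min\{\alpha,\gamma\}|\operatorname{Re}\xi|}$.

For a function analytic and decaying in this strip, with integrals of its modulus along horizontal lines at most $A$, the trapezoidal rule with step $h$ has error at most $2A/(e^{\pi^2/h}-1)$ [21]. Truncating the rule to $|\xi|\le\Xi$, with $h\le1$, gives a total error at most

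$$
C_{\alpha,\beta}\,e^{nY}\big(e^{-\pi^2/h}+e^{-\min\{\alpha,\gamma\}\Xi}\big).
$$

We can thus choose $1/h$ and $\Xi$ of size $\operatorname{poly}$, with $h$ a power of two, so that all forms (19) are reproduced with relative error $u$. The Christoffel functions then change by a relative amount $O(u)$. By the Courant–Fischer theorem, so do the Gauss nodes.

The discrete measure has $\operatorname{poly}$ atoms $e^{lh}$. Their differences, and their differences from any point specified by its logarithm, are computed accurately from

$$
e^\xi-e^{\xi'}=2e^{(\xi+\xi')/2}\sinh\frac{\xi-\xi'}2 .
$$

Lemma 4.1 now applies in both cases, with $\delta=\operatorname{poly}\cdot u$.

*Step 2: the local maxima.* Let $y\in\mathcal P_{g/2}$, and let $H$ be the corresponding constant in Lemma 2.6. The search for maxima can be restricted to points whose $y$-distance from the nodes is at least $1/H$.

By (18), such points satisfy $|\ln(t/x_j)|\ge c/H^2$. Hence $\omega(t)$ is computed with relative error $\operatorname{poly}\cdot u$. By (4) and Lemma 4.1(a), so is $e(t)$. Formula (4) also shows that on each restricted interval $\ln|e|$ has Lipschitz constant $O(nH^2)$ in the variable $\ln t$.

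In case (i), (13) and Lemma 2.2 show that $\ln|e|$ is concave in $\ln t$ between consecutive nodes. They also give $M_0=|e(0)|$ and $M_n=|e(1)|$. On the other intervals we use ternary search. If the values have error at most $\delta'$, concavity shows that each discarded third lowers the maximum by at most $2\delta'$. After $O(\ln(\operatorname{poly}/u))$ trisections, $\ell_i$ is known with error $\delta_1=\operatorname{poly}\cdot u$.

In case (ii) we use a grid of spacing $\sqrt u$ in $\ln t$. This gives $\delta_1=\operatorname{poly}\cdot\sqrt u$ at a cost of $\operatorname{poly}/\sqrt u$ operations.

*Step 3: the iteration.* Each computed step differs from an exact application of $T$ by at most $\delta_2=\operatorname{poly}\cdot\delta_1$ in $\ell^1$. The standard step $\tau$ is admissible for $\mathcal P_{g/2}$, so $T$ is nonexpansive there. The exact orbit stays in $\mathcal P_g$ and above $y^*$.

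By induction, as long as $N\delta_2\le g/4$, the computed iterate $\tilde y^N$ lies in $\mathcal P_{g/2}$ and

$$
\|\tilde y^N-y^N\|_1\le N\delta_2 .
$$

In case (i), its nodes also stay in the interval assumed in Step 1.

In case (ii), take $N$ of order $\varepsilon^{-1}n^2\ln n\,\ln(2/a)$, so that $\|F(y^N)\|_1\le\varepsilon/8$ by Theorem 2.4(c). The map $F$ has Lipschitz constant at most $2nH$. Taking $u$ to be a sufficiently high power of $1/W$ gives $\|F(\tilde y^N)\|_1\le\varepsilon/4$. Now (6) and Step 2 prove (ii).

In case (i), (17) gives $\|y^N-y^*\|_1\le u$ for some $N=\operatorname{poly}$. The computed nodes therefore have relative error $\delta_3=\operatorname{poly}\cdot u$.

*Step 4: poles and residues in case (i).* The measures $\nu$ for the computed and the optimal nodes differ by a factor $1+O(n\delta_3)$. The same holds for their Christoffel functions and their Gauss nodes. Lemma 4.1 thus gives the poles $-s_i$ and $E=|e(0)|$ with relative error $\operatorname{poly}\cdot u$.

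Up to a known sign, the residues are $\Lambda_k(\nu,s_i)\prod_j(s_i+x_j)$. It remains to bound the effect of an error in $s_i$. The substitution $s\mapsto\theta s$ changes the measure $s^\gamma ds/\prod_j(s+x_j)$ by a factor whose logarithm is at most $(n+\gamma+1)|\ln\theta|$ in modulus. Consequently

$$
\Big|\ln\frac{\Lambda_k(\nu,\theta z)}{\Lambda_k(\nu,z)}\Big|\le(n+\gamma+1)\,|\ln\theta| .
$$

Lemma 4.1(a), applied at the computed $s_i$, therefore gives the residues with relative error $\operatorname{poly}\cdot u$. The stated choice of $u$ makes all these errors at most $\varepsilon$. ∎

### 4.3. Consequence for the fractional solver

**Corollary 4.3.** *Let $\beta=1$. With the work and precision of Theorem 4.2(i), all coefficients $c_j,d_j$ in (1) can be computed with relative error at most $\varepsilon$. Let $\tilde{\mathbf u}_r$ be given by (1) with the computed coefficients and exact shifted solves. Then, for every $\theta\in\mathbb R$,*

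$$
\|\tilde{\mathbf u}_r-\mathbf u_r\|_{\mathcal A^\theta}\le3\varepsilon\,\|\mathbf u_r\|_{\mathcal A^\theta},\qquad\text{where }\ \|\mathbf v\|_{\mathcal A^\theta}^2=\mathbf v^T\mathcal A^\theta\mathbf v .
$$

*Proof.* By Lemma 2.1, $d_j=-s_j$ and $c_j=\lambda_j\omega(-s_j)/s_j>0$ for $j\ge1$. Also $c_0=r^*(0)=E$. Apply Theorem 4.2(i) with $\varepsilon/4$ in place of $\varepsilon$.

All terms $c_j/(t-d_j)$ are positive for $t>0$. Their sum therefore changes by a relative amount at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. Expanding $\mathbf f$ in eigenvectors of $\mathcal A$ gives the estimate. ∎

To realize the full accuracy $E$ in the solver, one takes $\varepsilon$ of order $E$. Computing the coefficients then needs only $O(\log k)$ bits more than storing them to that accuracy.

## 5. Concluding remarks

For Markov functions, balancing adjacent error peaks with a small step is an order-preserving process that does not expand $\ell^1$ distances and keeps the nodes separated. This gives global convergence to the BURA. For $t^{\beta-\alpha}$ on $[0,1]$ and $m=k+\beta-1$, it also gives all poles and residues in polynomial time with logarithmically many guard bits. The loss of stability reported in [13] is therefore not inherent in the approximation problem.

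The analysis is theoretical. We report no numerical tests and have not optimized the constants or the powers of $n$. The update differs from that of BRASIL, whose convergence is not decided here. For general measures we make no claim about the relative accuracy of individual residues. It also remains open whether, for all discrete measures, logarithmic precision can be combined with work polynomial in both $\ln(1/a)$ and $\ln(1/\varepsilon)$.

## References

1. I. Barrodale, M. J. D. Powell, F. D. K. Roberts. The differential correction algorithm for rational $\ell_\infty$-approximation. *SIAM J. Numer. Anal.* 9, 1972.
2. B. Beckermann, J. Bisch, R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.
3. A. Bonito, J. Pasciak. Numerical approximation of fractional powers of elliptic operators. *Math. Comp.* 84, 2015.
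4. D. Braess. *Nonlinear Approximation Theory.* Springer, 1986.
5. M. G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.
6. C. de Boor, A. Pinkus. Proof of the conjectures of Bernstein and Erdős concerning the optimal nodes for polynomial interpolation. *J. Approx. Theory* 24, 1978. See also T. A. Kilgore's paper in the same volume.
7. J. Demmel. Accurate singular value decompositions of structured matrices. *SIAM J. Matrix Anal. Appl.* 21, 1999.
8. B. Farkas, B. Nagy, Sz. Gy. Révész. A homeomorphism theorem for sums of translates. *Rev. Mat. Complut.* 37, 2024.
9. S.-I. Filip, Y. Nakatsukasa, L. N. Trefethen, B. Beckermann. Rational minimax approximation via adaptive barycentric representations. *SIAM J. Sci. Comput.* 40, 2018.
10. R. Franke. On the convergence of an algorithm for rational Chebyshev approximation. *Rocky Mountain J. Math.* 6, 1976.
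11. A. A. Gonchar, G. López Lagomasino. On Markov's theorem for multipoint Padé approximants. *Mat. Sb.* 105, 1978.
12. S. Harizanov, N. Kosturski, I. Lirkov, S. Margenov, Y. Vutov. Reduced sum implementation of the BURA method for spectral fractional diffusion problems. arXiv:2105.09048.
13. S. Harizanov, R. Lazarov, P. Marinov, S. Margenov, Y. Vutov. Optimal solvers for linear systems with fractional powers of sparse SPD matrices. arXiv:1612.04846.
14. T. S. Haut, G. Beylkin. Fast and accurate con-eigenvalue algorithm for optimal rational approximations. *SIAM J. Matrix Anal. Appl.* 33, 2012.
15. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
16. C. Hofreither. An algorithm for best rational approximation based on barycentric rational interpolation. *Numer. Algorithms* 88, 2021.
17. D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra* 17, 1985.
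18. H. J. Maehly. Methods for fitting rational approximations, Parts II and III. *J. ACM* 10, 1963.
19. Y. Nakatsukasa, L. N. Trefethen. An algorithm for real and complex rational minimax approximation. *SIAM J. Sci. Comput.* 42, 2020.
20. H. R. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 2003.
21. L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.
22. R. S. Varga, A. J. Carpenter. Some numerical results on best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Numer. Algorithms* 2, 1992.
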